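# A SQUARE ROOT LAW FOR CROSS-VALIDATION OF THE RE-ESTIMATED LASSO WITH INDEPENDENT GAUSSIAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

A common way to fit a sparse regression is to select predictors by the lasso, re-estimate their coefficients by least squares, and choose the tuning constant by $K$-fold cross-validation. This paper determines how the outcome depends on $K$, from two folds to leave-one-out. We assume independent Gaussian predictors, Gaussian errors, a fixed sparse signal, and $p\ge n$ with $\log p=n^{o(1)}$. The tuning grid is geometric with logarithmic spacing proportional to $1/\log p$, and model size is capped at $n^{3/4}$. In this setting the true model is selected with probability tending to one if and only if $K/\log p\to0$. When $K/\log p\to\infty$, the number of false predictors has exact order $\sqrt{K/\log p}$, and the excess prediction error has exact order $\sqrt{K\log p}/n$. Ten folds therefore attain the oracle rate $1/n$, while leave-one-out attains only $\sqrt{(\log p)/n}$. In the many-fold regime we also identify the subsequential limits of the cross-validation curve near its minimum. Its values at successive grid points become independent Poisson shot noise variables, which determine the limiting distribution of the selected model's size and error.

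**1. Introduction.** Given a response vector $y$ and an $n\times p$ design matrix $X$, the lasso [Tibshirani (1996)] minimizes

$$
\tfrac12\|y-Xb\|^2+\lambda\|b\|_1. \tag{1}
$$

Wu and Lange (2008) address two questions about this criterion: how to minimize it and how to choose $\lambda$. Their answer to the second is to re-estimate the active coefficients without a penalty and to minimize the resulting 10-fold cross-validation error $c(\lambda)$. Re-estimation has also been studied by Meinshausen (2007) and Belloni and Chernozhukov (2013).

Two of their numerical findings call for an explanation. First, model selection is almost perfect. With five true predictors among 5000 or 50,000 independent candidates and normal errors, their Table 2 reports average model sizes of 5.04, 5.02 and 5.00. Yet in fixed dimension ordinary cross-validation overfits with nonvanishing probability [Shao (1993) and Zhang (1993)]. Second, their curve $c(\lambda)$ is ragged on real data.

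This paper shows that exact selection and a ragged curve both arise from the jump in the fitted values when a predictor enters the model. In the Gaussian model of Section 2, the ratio $K/\log p$ decides which effect prevails. When the ratio tends to zero, cross-validation finds the true model. When it tends to infinity, cross-validation admits on the order of $\sqrt{K/\log p}$ false predictors. For leave-one-out, the excess prediction error is larger than the oracle rate by a factor of order $\sqrt{n\log p}$.

The closest earlier work is empirical or conjectural. Breiman and Spector (1992) found by simulation that five or ten folds can choose submodels better than leave-one-out, and Breiman (1996) blamed the instability of subset selection. Meinshausen (2007) conjectured that cross-validation makes the relaxed lasso consistent for variable selection. Our result for few folds confirms the fully relaxed version of this conjecture in our model. Feng and Yu (2019) obtain a restricted form of selection consistency for a different procedure, whose training fraction tends to zero.

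Much existing theory is favorable to many folds. Li (1987) proves asymptotic optimality of leave-one-out for suitable families of linear estimators. In density estimation, Arlot and Lerasle (2016) find variance gains from additional folds that level off near five or ten. For the lasso without re-estimation, Homrighausen and McDonald (2014) prove risk consistency of leave-one-out, and Chetverikov, Liao and Chernozhukov (2021) prove nearly optimal rates for fixed $K$. Nachum, Urbanke and Weinberger (2026) study the cost of dependence between folds in estimating the risk of the majority rule. To our knowledge, none of this work gives the threshold, the square root law or the limit distribution obtained here.

Section 2 specifies the model and the procedure. Section 3 states the square root law, and Section 4 describes the limiting cross-validation curve. Section 5 discusses the scope of the results, and the Appendix proves them.

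**2. Cross-validation with re-estimation.** Let $y=X\beta+\epsilon$, where the entries of $X$ are independent standard normal and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. There is no intercept. The support $S=\{1,\dots,s\}$ with $s\ge1$, the nonzero coefficients and $\sigma>0$ are fixed. As $n\to\infty$, we assume

$$
p\ge n,\qquad \log p=n^{o(1)}.
$$

Independently of the data, split the cases into folds $I_1,\dots,I_K$ of equal size $v=n/K$. The number $K$ may vary arbitrarily among the divisors of $n$, subject to $2\le K\le n$.

Let $A(\lambda)$ be the active set of the minimizer of (1). Let $\tilde\beta(\lambda)$ be the least squares estimate on that set, padded with zeros. Almost surely the lasso solution is unique and its active columns are linearly independent [Tibshirani (2013)]. Define $A_k(\lambda)$ and $\tilde\beta_k(\lambda)$ in the same way, with the same $\lambda$, after omitting fold $k$. The cross-validation error is

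$$
c(\lambda)=\sum_{k=1}^K\|y_{I_k}-X_{I_k}\tilde\beta_k(\lambda)\|^2.
$$

We write $c_S$ for this sum when every training sample fits the true model $S$ by least squares.

The curve is evaluated on the deterministic grid

$$
\lambda_l=\lambda_0e^{-al/\log p},\qquad l=0,1,2,\dots,
$$

where $a>0$ is fixed and $\lambda_0\ge n$. At this resolution the expected number of false predictors changes by a bounded factor between neighboring points in the range that matters. The descent stops just before the first point with $|A(\lambda)|>n^{3/4}$. Among the points visited, $\hat\lambda$ minimizes $c(\lambda)$. Because the curve has flat stretches, we resolve ties by taking a median of the minimizing grid points.

The quantities of interest are

$$
\hat A=A(\hat\lambda),\qquad N=|\hat A\setminus S|,\qquad \mathcal E=\|\tilde\beta(\hat\lambda)-\beta\|^2.
$$

Thus $N$ counts false predictors, and $\mathcal E$ is the excess prediction error on a new case.

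**3. Choice of the number of folds.** Write $V_n\asymp_P a_n$ when both $V_n/a_n$ and its reciprocal are bounded in probability.

PROPOSITION 1. *Under the assumptions of Section 2, $P(S\subseteq\hat A)\to1$, and the following hold.*

(a) *If $K/\log p\to0$, then $P(\hat A=S)\to1$ and $\mathcal E=O_P(1/n)$.*

(b) *If $K/\log p$ is bounded away from $0$ and $\infty$, then $N=O_P(1)$ and $\liminf P(N\ge1)>0$.*

(c) *If $K/\log p\to\infty$, then*

$$
N\asymp_P\sqrt{\frac K{\log p}},\qquad \mathcal E\asymp_P\frac{\sigma^2\sqrt{K\log p}}n.
$$

*In particular, $P(\hat A=S)\to1$ if and only if $K=o(\log p)$.*

A heuristic account may help in reading the proof. Take $\sigma=1$ and put $t=\lambda/\sqrt n$, which is of order $\sqrt{\log p}$. A false predictor with column $x_j$ is active roughly when its score $|x_j^\top\epsilon|/\sqrt n$ exceeds $t$. Omitting a fold perturbs that score by about $K^{-1/2}$.

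A predictor safely above the threshold is selected in every training sample. Cross-validation then treats its chance correlation with the errors as real, and $c(\lambda)$ falls by about $t^2$. A predictor within $K^{-1/2}$ of the threshold behaves differently. It tends to be selected exactly when the omitted fold contradicts it, and it raises $c(\lambda)$ by an amount of order $t\sqrt K$.

If $m$ false predictors are active, the expected number of borderline predictors is of order $mt/\sqrt K$. As long as this number is small, cross-validation usually rewards false predictors. The balance is reached when $m$ is of order $\sqrt K/t$.

**4. Limiting shape of the cross-validation curve.** For a positive integer $v$, let $W_v$ be a standard normal variable multiplied by an independent copy of $\sqrt{\chi_v^2/v}$. Let $W_\infty$ be standard normal. Define

$$
g_v(u)=E\big[W_v1_{\{W_v>|u|\}}\big].
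$$

This function is continuous, positive and strictly decreasing in $|u|$, and its integral is 1. The kernel $g_\infty$ is the standard normal density $\phi$. For leave-one-out, $g_1(u)=|u|\mathsf K_1(|u|)/\pi$, where $\mathsf K_1$ is the modified Bessel function.

Given a Poisson process $\Pi_\nu$ of rate $\nu$ on the line, put

$$
Y(\nu,v)=2\sum_{u\in\Pi_\nu}g_v(u)-\nu. \tag{2}
$$

Finally, set

$$
\ell=\log(p^2/K),\qquad \nu(\lambda)=\frac{2p}{\sqrt K}\,\phi\Big(\frac{\lambda}{\sigma\sqrt n}\Big).
$$

Note that $\log p\le\ell\le2\log p$.

PROPOSITION 2. *Under the assumptions of Section 2, let $K/\log p\to\infty$. Suppose that $n/K\to v_*\in\{1,2,\dots,\infty\}$, that $e^{a\ell/\log p}\to\rho$, and that $\nu(\lambda_{l_n})\to\nu_0\in(0,\infty)$ for some indices $l_n$. Let $Y_i$, $i\in\mathbb Z$, be independent with the distributions of $Y(\nu_0\rho^i,v_*)$. Then, in the sense of finite-dimensional distributions,*

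$$
\Big(\frac{c(\lambda_{l_n+i})-c_S}{\sigma^2\sqrt{K\ell}}\Big)_{i\in\mathbb Z}\ \Longrightarrow\ (Y_i)_{i\in\mathbb Z}. \tag{3}
$$

*The sequence $Y_i$ almost surely has a unique minimizing index $i^*$, and*

$$
\Big(N\sqrt{\frac\ell K},\ \frac{n\mathcal E}{\sigma^2\sqrt{K\ell}}\Big)\ \Longrightarrow\ (\nu_0\rho^{i^*},\nu_0\rho^{i^*}). \tag{4}
$$

Every sequence with $K/\log p\to\infty$ has a subsequence satisfying the three convergence assumptions. Proposition 2 therefore describes all possible limits in this regime, and it implies Proposition 1(c).

The mean of $Y(\nu,v)$ is $\nu$, which is the true excess error at that grid point on the same scale. Cross-validation is thus correctly centered in the limit, and its failure comes from skewness. For small $\nu$, the variable $Y(\nu,v)$ is usually close to $-\nu$, and rare spikes restore its mean. The mean of the spikes corresponds to the search degrees of freedom of Tibshirani (2015) and Mikkelsen and Hansen (2018). Formula (2) gives the distribution with which cross-validation pays that cost.

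**5. Discussion.** In the model studied here, a large number of noise predictors helps cross-validation. The first false predictors to enter have large chance correlations, re-estimation gives them large coefficients, and a substantial validation fold exposes them. With too many folds, the training samples agree on the same false predictors and the protection disappears. This gives a rigorous instance of the effect observed by Breiman and Spector (1992), with a polynomial gap between the rates.

Proposition 2 also bears on the bracketing and golden section search of Wu and Lange (2008). With many folds, neighboring grid values near the minimum are asymptotically independent, so such a search cannot rely on a smooth curve. Our propositions concern the global minimum on the grid and do not analyze that search.

The results are asymptotic. In the simulations of Wu and Lange, $K/\log p$ is close to 1, so Proposition 1(a) does not predict their numerical values. The proofs do not cover correlated predictors, growing or weak signals, finer grids, or absolute error loss. Extending the theory to their $\ell_1$ regression, and to the correlated half of their simulations, would be natural next steps.

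## APPENDIX: ASYMPTOTIC THEORY

We first describe the active sets and their response to the deletion of a fold. We then rule out large models and treat few and many folds separately. Three devices are borrowed: the restricted lasso construction of Wainwright (2009), deletion of a single predictor as in El Karoui et al. (2013), and deletion of two validation sets in a variance calculation, in the manner of Devroye and Wagner (1979).

**A.1. Conventions.** Rescale so that $\sigma=1$, and put

$$
L=\log p,\qquad \kappa=K/L,\qquad q=1-1/K,\qquad t=\lambda/\sqrt n.
$$

Call column $x_j$ *null* if $j\notin S$. Write $X_k,\epsilon_k$ for $X_{I_k},\epsilon_{I_k}$, and $\bar\Phi$ for the normal tail function. Positive constants $C$ and $\gamma$ may change from line to line. Powers of $L$ are absorbed into factors $n^{-\gamma}$.

A statement holds *with overwhelming probability* (w.o.p.) if, for every $D$, its constants can be chosen so that it fails with probability $O(p^{-D})$. Such statements may be intersected over polynomially many cases. Their exceptional events are negligible in our expectation bounds whenever the integrand has a second moment bounded by a power of $p$.

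We use standard Gaussian, chi-square, Chernoff and Bernstein inequalities freely. We also use two results about an $n'\times d$ standard Gaussian matrix $Z$. With probability at least $1-Ce^{-\gamma n'}$,

$$
\|Zh\|\ge\tfrac14\sqrt{n'}\|h\|-9\sqrt{\log d}\,\|h\|_1\quad\text{for all }h
$$

[Raskutti, Wainwright and Yu (2010)]. If $d\le n'$, its singular values lie within $\sqrt d+x$ of $\sqrt{n'}$ with probability at least $1-2e^{-x^2/2}$ [Davidson and Szarek (2001)]. The first result shows that, for a set $T$ of at least $n/3$ cases, w.o.p.

$$
\|X_Th\|\ge\gamma\sqrt n\|h\|\quad\text{whenever}\quad\|h\|_1\le n^{0.45}\|h\|. \tag{A.1}
$$

**A.2. Large tuning constants.**

LEMMA 1. *There are constants $C_+\ge2$, $\gamma_0$ and $C_0$ such that the following hold on the grid with probability tending to one, where $\lambda_+=C_+\sqrt{nL}$. For $\lambda\ge\lambda_+$, all $K+1$ active sets are contained in $S$ and $c(\lambda)\ge c_S$. They all equal $S$ for $\lambda_+\le\lambda\le\gamma_0n$. For $\lambda\ge C_0n$, we have $c(\lambda)>c_S$.*

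PROOF. For $\lambda\ge C_0n$ all fits vanish. There are $O(L\log n)$ grid points in $[\lambda_+,C_0n]$. At each of them, solve the lasso using only the columns in $S$. The residual has norm at most $\|y\|\le C\sqrt n$ and is independent of the null columns. For large $C_+$, its inner products with those columns are all smaller than $\lambda_+$ in absolute value. The restricted solution therefore solves the full problem. Its optimality equations put it within $C\lambda/n$ of $\beta$, so its support is $S$ when $\lambda\le\gamma_0n$.

It remains to compare errors above $\gamma_0n$. On every training sample, the least squares fit on any $A\subseteq S$ is w.o.p. within $C\sqrt{L/n}$ of $\beta_A$. If $v\ge n^{1/3}$, its validation error is $v\{1+\|\beta_{S\setminus A}\|^2+o(1)\}$, uniformly over folds and sets. This proves the comparison in that case.

Suppose $v<n^{1/3}$. If all folds use the same $A\subseteq S$, the total error is $n\{1+\|\beta_{S\setminus A}\|^2+o_P(1)\}$. It therefore suffices to show that the active sets agree at the $O(L)$ grid points in $[\gamma_0n,C_0n]$.

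Given $X_S$, the restricted lasso is a function of $u=X_S^\top y$. This vector is Gaussian, with covariance w.o.p. at least $(n/2)I$. By the optimality conditions, the support can change only when $u$ meets one of boundedly many hyperplanes. Omitting fold $k$ is equivalent to replacing its responses by their training lasso predictions, and this moves $u$ by at most $CvL$. The probability that $u$ lies that close to one of the hyperplanes is $O(Ln^{-1/6})$. A union bound over the grid points finishes the proof. $\square$

**A.3. The active sets.** For a sample $T$, put $q_T=|T|/n$ and $m_T=2p\bar\Phi(t/\sqrt{q_T})$. Write $M$ for this quantity on the full sample and $m$ for it on a training sample. Let

$$
\Lambda=\{\text{grid points }\lambda<\lambda_+:\ M\le n^{4/5}\}.
$$

On $\Lambda$ we have $t\asymp\sqrt L$, so $\Lambda$ has $O(L)$ points. By Mills' ratio, $\log m$ and $\log M$ change between neighboring points by amounts bounded away from $0$ and $\infty$. Shifting $t$ by $O(1/t)$, or a variance by $O(1/L)$, changes these tails by a bounded factor. Shifts of order $n^{-\gamma}$ change them by a factor $1+o(1)$. In particular, $m\asymp M$ if $\kappa\ge\gamma$, and $m\sim M$ if $\kappa\to\infty$.

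A *subproblem* omits at most two folds, retains a set $T$ of at least $n/3$ cases, and omits a bounded number of null columns. Let $\hat\beta$, $r$ and $A$ be its lasso solution, residual and active set, and let $\delta=\tilde\beta-\beta$ be its error after re-estimation. Let $r^{(j)}$ be the lasso residual when null column $j$ is also omitted. Vectors indexed by cases are padded with zeros. Put

$$
z_j=x_j^\top\epsilon_T/\sqrt n,\qquad \xi_j=x_j^\top r^{(j)}/\sqrt n.
$$

The residual $r^{(j)}$ is independent of $x_j$. Uniqueness and the optimality conditions give

$$
j\in A\iff|\xi_j|>t. \tag{A.2}
$$

LEMMA 2. *For all $\lambda\in\Lambda$ and all subproblems, w.o.p.:*

(i) *$\|r-\epsilon_T\|+\sqrt n\|\hat\beta-\beta\|\le n^{0.41}$, and $S\subseteq A$;*

(ii) *$|\xi_j-z_j|\le n^{-\gamma}$ for every null $j$;*

(iii) *$|A|\le C(m_T+L)$, and $\delta=d+e$, where*

$$
d=\frac{z_A}{q_T\sqrt n},\qquad\|e\|\le C\sqrt{\frac{m_T+L}n}\,\|d\|.
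$$

PROOF. W.o.p., $\|\epsilon_T\|^2=|T|\{1+O(n^{-\gamma})\}$ and $\max_j|z_j|\le C\sqrt L$. Given $\epsilon$, the scores are independent Gaussian variables. Hence the set

$$
A^+=S\cup\{j:|z_j|>t-1/t\}
$$

has at most $C(m_T+L)$ elements. Put $h=\hat\beta-\beta$. Comparing the objective at $\hat\beta$ and $\beta$ gives

$$
\tfrac12\|X_Th\|^2\le\sqrt n\sum_j|z_j||h_j|+\lambda\|h_S\|_1-\lambda\|h_{S^c}\|_1.
$$

Add $(\sqrt n/t)\|h\|_1$ to both sides. The terms outside $A^+$ remain nonpositive, so

$$
\tfrac12\|X_Th\|^2+\frac{\sqrt n}t\|h\|_1\le C\sqrt{nL|A^+|}\,\|h\|.
$$

Thus (A.1) applies to $h$, and $\|X_Th\|+\sqrt n\|h\|\le C\sqrt{L|A^+|}$. This proves (i). Applying (i) without column $j$ and conditioning on the other data proves (ii).

It follows from (A.2) that $A\subseteq A^+$. Given $\epsilon$ and the scores, the components of the columns orthogonal to $\epsilon_T$ are still independent standard Gaussian vectors in that subspace. The Gram matrix on $A^+$ is therefore $nz_{A^+}z_{A^+}^\top/\|\epsilon_T\|^2$ plus a Wishart matrix with $|T|-1$ degrees of freedom. After division by $|T|$, its distance from the identity in operator norm is at most

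$$
CL|A^+|/n+C\sqrt{(|A^+|+L)/n}\le C\sqrt{(m_T+L)/n}.
$$

The same bound holds for the principal submatrix on $A$, and inverting that submatrix proves (iii). $\square$

The proof also gives $E|A\setminus S|\le Cm_T$. At the smallest point of $\Lambda$, (A.2) and (ii) show that the full fit has at least $\gamma n^{4/5}$ predictors. Hence, with probability tending to one, the descent visits no point below $\Lambda$, and by (iii) it visits every point with $M\le n^{2/3}$.

The plateau $[\lambda_+,\gamma_0n]$ contains on the order of $L\log n$ consecutive grid points. Only $O(L)$ other points can minimize $c$. The median rule thus yields the following alternative with probability tending to one:

$$
\text{either }\ c(\hat\lambda)=c_S\text{ and }\hat A=S,\qquad\text{or }\ c(\hat\lambda)<c_S\text{ and }\hat\lambda\in\Lambda. \tag{A.3}
$$

In both cases $S\subseteq\hat A$.

**A.4. Deleting one fold.** In this subsection $K\ge L$. Let $T$ omit at most one fold, and let $T'=T\setminus I$ omit a further fold $I$. Primes refer to $T'$. Put $w_j=x_j^\top\epsilon_I/\sqrt n$.

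LEMMA 3. *For $\lambda\in\Lambda$ and all null $j$, w.o.p.*

$$
|\xi_j-\xi_j'-w_j|\le n^{-\gamma}K^{-1/2}, \tag{A.4}
$$

$$
n\|\delta-\delta'\|^2\le CL|A\triangle A'|+CL^2|A\cup A'|/K. \tag{A.5}
$$

PROOF. Suppose $\|h\|\le1$ and $h$ is independent of fold $I$. Bernstein's inequality bounds every entry of $X_I^\top(\epsilon_I-X_Ih)+vh$ by $CL\sqrt v$. For every set $F$ of columns, therefore,

$$
\|X_{I,F}^\top(\epsilon_I-X_Ih)\|\le v\|h\|+CL\sqrt{v|F|}. \tag{A.6}
$$

Work first without column $j$. Put $b=\hat\beta-\hat\beta'$ and $f=\epsilon_I-X_I(\hat\beta'-\beta)$, so that $r-r'=f-X_Tb$. Monotonicity of the subdifferential of the penalty gives $b^\top X_T^\top(r-r')\ge0$, that is,

$$
\|X_Tb\|^2\le b^\top X_I^\top f.
$$

By Lemma 2, (A.1) and (A.6), we obtain $\|X_Tb\|\le n^{-\gamma}\sqrt v$. Independence also gives $\|X_I(\hat\beta'-\beta)\|\le n^{-\gamma}\sqrt v$. Consequently,

$$
\|r^{(j)}-r'^{(j)}-\epsilon_I\|\le n^{-\gamma}\sqrt v. \tag{A.7}
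$$

This vector is independent of $x_j$, and (A.4) follows.

Now restore column $j$, and let $\tilde r,\tilde r'$ be the residuals after re-estimation. We have $x_j^\top\tilde r=0$ for $j\in A$. For $j\notin A$, the vector $\tilde r$ coincides with the corresponding residual computed without column $j$. The latter is independent of $x_j$ and has norm at most $\|y\|$. Thus $|x_j^\top\tilde r|\le C\sqrt{nL}$ for all $j$, and likewise for $\tilde r'$. With $F=A\cup A'$,

$$
X_{T,F}^\top X_T(\delta-\delta')=X_{I,F}^\top(\epsilon_I-X_I\delta')+X_{T',F}^\top\tilde r'-X_{T,F}^\top\tilde r.
$$

The last two terms vanish on $A\cap A'$. Since $\|\delta'\|\le C\sqrt{L|F|/n}$, inequality (A.6) bounds the norm of the right side by $CL\sqrt{v|F|}+C\sqrt{nL|A\triangle A'|}$. Now (A.1) gives (A.5). $\square$

By (A.2) and (A.4), the event $j\in A\triangle A'$ implies w.o.p. the event

$$
F_j=\big\{\,\big||\xi_j|-t\big|\le|w_j|+K^{-1/2}\big\}.
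$$

LEMMA 4. *For $\lambda\in\Lambda$ and $i=0,1,2$,*

$$
\sum_{j\notin S}E\big[|w_j|^i1_{F_j}\big]\le Ctm\,K^{-(i+1)/2}.
$$

*In particular, $E|A\triangle A'|\le Cm/\sqrt\kappa$.*

PROOF. Condition on everything except $x_j$, and put $\alpha=(\|\epsilon_I\|+\sqrt v)/\sqrt n$. The pair $(\xi_j,w_j)$ is centered Gaussian. By Lemma 2 and (A.7), w.o.p.

$$
\operatorname{Var}\xi_j=1+O(1/L),\quad\operatorname{Var}w_j\le\alpha^2,\quad|\operatorname{Cov}(\xi_j,w_j)|\le\alpha^2,\quad t\alpha\le C.
$$

Write $w_j=b\xi_j+w^\circ$ with $w^\circ$ independent of $\xi_j$. Then $|b|\le2\alpha^2\le1/2$ and $|b|t\le C\alpha$. On $F_j$, both $||\xi_j|-t|$ and $|w_j|$ are therefore at most $C(\alpha+|w^\circ|)$.

Within distance $x$ of $t$, the density of $|\xi_j|$ is at most $C\phi(t)e^{2tx}$. The conditional expectation of $|w_j|^i1_{F_j}$ is consequently at most

$$
C\phi(t)E\big[(\alpha+|w^\circ|)^{i+1}e^{Ct(\alpha+|w^\circ|)}\big]\le C\phi(t)\alpha^{i+1}.
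$$

Finally, $E\alpha^{i+1}\le CK^{-(i+1)/2}$ and $p\phi(t)\le Ctm$. $\square$

**A.5. Excluding large models.** We return to arbitrary $K$. From now on $z_j$, $\xi_j$ and $A$ refer to the full sample, and the subscript $k$ on $A_k,\delta_k,d_k,e_k$ indicates omission of fold $k$. Put

$$
w_{jk}=x_j^\top\epsilon_k/\sqrt n,\qquad z_{jk}=z_j-w_{jk},\qquad Q_j=\sum_kw_{jk}^2,
$$

so that $\sum_kz_{jk}w_{jk}=z_j^2-Q_j$. Expanding the squares in $c(\lambda)$ gives

$$
c(\lambda)-\|\epsilon\|^2=R+H-2J, \tag{A.8}
$$

where

$$
R=v\sum_k\|\delta_k\|^2,\qquad H=\sum_k\big(\|X_k\delta_k\|^2-v\|\delta_k\|^2\big),\qquad J=\sum_k\epsilon_k^\top X_k\delta_k.
$$

For the training fits on $S$, the argument of Lemma 2 gives $\delta_k^S=d_k^S+e_k^S$, with $E\|d_k^S\|^2\le C/n$ and, w.o.p., $\|e_k^S\|\le C\sqrt{L/n}\|d_k^S\|$. Here and below, before taking expectations of such remainder terms, we multiply them by the indicator that their bound holds. This indicator depends only on the training sample. Conditioning on that sample gives

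$$
D_0:=\sum_k|\epsilon_k^\top X_ke_k^S|=O_P(K\sqrt{vL}/n)=O_P(\sqrt L).
$$

Moreover, $\sum_k\|X_k\delta_k^S\|^2=O_P(1)$ and $\sum_k\epsilon_k^\top X_kd_k^S=q^{-1}\sum_{j\in S}(z_j^2-Q_j)=O_P(1)$. Hence

$$
c_S-\|\epsilon\|^2=O_P(\sqrt L). \tag{A.9}
$$

LEMMA 5. *If $\lambda\in\Lambda$ and $m\ge1$, then $J$ and $H$ agree w.o.p. with variables $\bar J$ and $\bar H$ satisfying*

$$
E\bar J^2\le CL^2m(1+\sqrt\kappa),\qquad E\bar H^2\le n^{-\gamma}L^2m(1+\sqrt\kappa).
$$

*For each fixed $B\ge1$, with $C$ independent of $B$,*

$$
P\big\{c(\lambda)\le c_S\text{ for some }\lambda\in\Lambda\text{ with }m\ge B(1+\sqrt\kappa)\big\}\le C/B+o(1). \tag{A.10}
$$

PROOF. Replace each error $\delta$ by its projection $\bar\delta$ onto the ball of radius $n^{-1/20}$. By Lemma 2 this changes nothing w.o.p., and $nE\|\bar\delta_k\|^2\le CLm$. Put $J_k=\epsilon_k^\top X_k\bar\delta_k$, so that $EJ_k^2\le CLm/K$. If $K<L$, the Cauchy–Schwarz inequality gives the bound on $E\bar J^2$.

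Suppose $K\ge L$. For $k\ne l$, put $J_k^l=\epsilon_k^\top X_k\bar\delta_{kl}$, where $\delta_{kl}$ omits both folds. This variable does not depend on fold $l$, while $J_l$ and $J_l^k$ have mean zero given the data outside fold $l$. The same holds with $k$ and $l$ interchanged. Therefore

$$
|EJ_kJ_l|=|E(J_k-J_k^l)(J_l-J_l^k)|\le vE\|\bar\delta_k-\bar\delta_{kl}\|^2\le\frac{CLm}{K\sqrt\kappa},
$$

by (A.5) and Lemma 4. Summing over pairs proves the bound on $E\bar J^2$. The same argument applies to $\bar H$ and gains a factor $Cn^{-1/10}$, because a standard Gaussian vector $x$ satisfies

$$
\operatorname{Var}\{(x^\top b)^2-(x^\top b')^2\}\le3\|b+b'\|^2\|b-b'\|^2.
$$

Next, Lemma 2 gives

$$
R\ge\gamma L\sum_{j\notin S}\frac1K\sum_k1_{\{|z_{jk}|>t+1/t\}}.
$$

Given $\epsilon$, the terms of the outer sum are independent and lie in $[0,1]$. Their total mean is w.o.p. at least $\gamma m$. Chebyshev's inequality now shows that $R+H-2J\ge\gamma Lm$, except with probability $C(1+\sqrt\kappa)/m$. Sum these probabilities along the geometric progression of $m$, and apply (A.9). $\square$

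**A.6. Proof of Proposition 1(a) and (b).** Assume $K\le CL$. Fix $B\ge1$, and let $\Lambda_B=\{\lambda\in\Lambda:m\le B\}$. By (A.3) and (A.10), it suffices to study $\Lambda_B$, at a cost of $C/B+o(1)$ in probability.

On $\Lambda_B$, Lemma 2 gives $\|d_k\|=O(L/\sqrt n)$ and $\|e_k\|=O(L^{3/2}/n)$. Also $v\ge n/(CL)$. Conditioning on the training sample shows that, w.o.p., the error on fold $k$ is

$$
\|\epsilon_k\|^2+\sum_{j\in A_k}\psi_{jk}+O(n^{-\gamma}),\qquad\psi_{jk}=\frac{z_{jk}^2}{Kq^2}-\frac{2z_{jk}w_{jk}}q.
$$

The same formula holds for the fit on $S$, and the two errors agree exactly when $A_k=S$.

For the rest of this subsection, replace $w_{jk}$ by $w_{jk}\sqrt v/\|\epsilon_k\|$, and recompute $z_j=\sum_kw_{jk}$, $z_{jk}$, $Q_j$ and $\psi_{jk}$. These quantities change by $O(n^{-\gamma})$, and the new $w_{jk}$ are exactly independent $N(0,1/K)$. The probability that some null $|z_{jk}|$ lies within $O(n^{-\gamma})$ of a threshold in $\Lambda_B$ is $O(KB\sqrt Ln^{-\gamma})=o(1)$.

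Call $(j,k)$ *selected* if $j$ is null and $|z_{jk}|>t$. With probability tending to one, uniformly on $\Lambda_B$,

$$
c(\lambda)-c_S=\sum_{(j,k)\text{ selected}}\{\psi_{jk}+O(n^{-\gamma})\}. \tag{A.11}
$$

Put

$$
\tau=\frac t{\sqrt q},\quad\zeta=\frac\tau{\sqrt{K-1}},\quad Z_{jk}=\frac{|z_{jk}|}{\sqrt{q(K-1)}},\quad G_{jk}=\sqrt K\operatorname{sign}(z_{jk})w_{jk}.
$$

Then $G_{jk}$ is standard normal and independent of $Z_{jk}$. Selection means $Z_{jk}>\zeta$, and

$$
\psi_{jk}=Z_{jk}(Z_{jk}-2G_{jk}). \tag{A.12}
$$

*Part (a).* Here $\chi:=\tau^2/K\asymp1/\kappa\to\infty$. Call a selected pair *bad* if $G_{jk}>0.4\zeta$. Other selected pairs have $\psi_{jk}\ge0.2\zeta^2$, and all pairs have $\psi_{jk}\ge-G_{jk}^2$. Define

$$
\Theta=m\min\{K,e^{\chi/4}\}.
$$

We bound the probability that (A.11) can be negative in two ways.

First, a negative value requires a bad pair. A union bound gives probability at most $Kme^{-0.08\chi}$. A bad pair also forces

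$$
z_j^2>\tau^2q\Big(1+\frac{0.4}{K-1}\Big)^2\ge\tau^2\Big(1-\frac{0.2}K\Big).
$$

The probability that this occurs for some null $j$ is at most $Cme^{0.1\chi}$. The smaller of the two bounds is at most $C\Theta e^{-0.08\chi}$.

Second, let $P_\lambda$ count the selected pairs, so that $EP_\lambda\sim Km$. Two training scores for the same column have correlation $(K-2)/(K-1)$. Considering their sum and difference shows that both exceed $t$ in absolute value with probability at most

$$
4\bar\Phi\big(\tau\sqrt{1+1/(2K)}\big)\le4\bar\Phi(\tau)e^{-\chi/4}.
$$

Independence across columns gives $\operatorname{Var}P_\lambda\le CK^2m^2/\Theta$. Hence $P_\lambda\ge Km/4$, except with probability $C/\Theta$. Also,

$$
E\sum_{\text{bad}}(1+G_{jk}^2)\le CKme^{-0.07\chi},
$$

so this sum is at most $Km/8$, except with probability $Ce^{-0.07\chi}$. When both inequalities hold, (A.11) is at least $(0.2\zeta^2-2)Km/8>0$.

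With $\omega=e^{-\gamma/\kappa}$, the failure probability at one grid point is therefore at most

$$
C\min\{\Theta\omega,\ \Theta^{-1}+\omega\}.
$$

As a function of $\tau^2$, $\log m$ decreases at rate at least $1/2$, while $\log\min\{K,e^{\chi/4}\}$ increases at rate at most $1/8$. Thus $\Theta$ changes geometrically along the grid. Points with $\Theta\le\omega^{-1/2}$ contribute $O(\sqrt\omega)$ in total. Since $\Theta\le Be^{C/\kappa}$, there are $O(1/\kappa)$ other points, and they contribute $O(\sqrt\omega+\omega/\kappa)$. Both contributions tend to zero. Letting $B\to\infty$ and using (A.3) proves $P(\hat A=S)\to1$. The error bound is then that of least squares on $S$.

*Part (b).* Now $K\asymp L$ and $m\asymp M$. Let $t_B$ be the smallest threshold in $\Lambda_B$. Every false predictor active on $\Lambda_B$ has a score exceeding $t_B-1/t_B$ in absolute value. The expected number of such scores is $O(B)$, so $N=O_P(1)$.

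Fix a grid point, and let $\Psi_j$ be the sum of $\psi_{jk}$ over the selected pairs in null column $j$. These variables are independent, and (A.12) gives $E|\Psi_j|\le CLm/p$. Direct expansion gives

$$
\sum_{k=1}^K\psi_{jk}=q^{-2}\{(2-1/K)Q_j-z_j^2\}.
$$

Given $z_j$, the variable $Q_j$ is distributed as $(z_j^2+\chi_{K-1}^2)/K$. For a sufficiently large constant $Q_0$, the event

$$
Q_j\le Q_0,\qquad 8Q_0/t\le z_j-t\le9Q_0/t
$$

therefore has probability at least $\gamma m/p$. On this event an unselected pair has $w_{jk}\ge z_j-t$, and hence

$$
-\psi_{jk}\le\frac{2tw_{jk}}q\le\frac{2tw_{jk}^2}{q(z_j-t)}.
$$

For large $n$ it follows that $\Psi_j\le q^{-2}(2Q_0-t^2)+t^2/(4q)\le-t^2/2$.

The events $\{\Psi_j\le-t^2/2,\ \sum_{i\ne j}|\Psi_i|<t^2/4\}$ are disjoint. By independence and Markov's inequality, their total probability is at least $\gamma m(1-Cm)$. Choose a grid point at which $m$ lies between two sufficiently small positive constants. By (A.11), $c(\hat\lambda)<c_S$ with probability bounded away from zero, and the bound does not depend on $B$.

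Finally, suppose $\lambda\in\Lambda_B$ and $A(\lambda)=S$. Every null score then satisfies $|z_j|\le t+O(n^{-\gamma})$. Every selected pair thus has $G_{jk}\le o(1)$ and $\psi_{jk}\ge\gamma$, so $c(\lambda)\ge c_S$. Consequently $c(\hat\lambda)<c_S$ and $\hat\lambda\in\Lambda_B$ together imply $N\ge1$. Taking $B$ large proves (b). $\square$

**A.7. Proof of Proposition 2.** Now $\kappa\to\infty$. On $\Lambda$ we have $\nu(\lambda)\sim tm/\sqrt K\asymp m/\sqrt\kappa$. At points with $\nu(\lambda)\asymp1$, we have $t^2=\ell+O(1)$, and the ratio of successive values of $\nu$ is $\exp\{a\ell/L+o(1)\}$. Hence $\nu(\lambda_{l_n+i})\to\nu_0\rho^i$ for each fixed $i$.

*Step 1: the linear term.* For any $\lambda\in\Lambda$, Lemma 2 gives

$$
J=q^{-1}\Big\{\sum_{j\in A}(z_j^2-Q_j)-V\Big\}+\sum_k\epsilon_k^\top X_ke_k, \tag{A.13}
$$

where

$$
V=\sum_{j\notin S}V_j,\qquad V_j=\sum_k(1_{\{j\in A\}}-1_{\{j\in A_k\}})z_{jk}w_{jk}.
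$$

Since $|z_{jk}|\le C\sqrt L$ w.o.p., Lemma 4 yields $E|V|\le CLm$.

The last sum in (A.13) is at most $D_0+D_1$ in absolute value, where $D_1$ sums the absolute values of the terms with $A_k\ne S$. For those terms, $\|d_k\|\le C\sqrt{L|A_k\setminus S|/n}$. Conditioning on the training sample, and using $E\sqrt{|A_k\setminus S|}\le C\min\{m,\sqrt m\}$ and $K\le n$, gives

$$
ED_1\le C\sqrt{L(m+L)}\min\{m,\sqrt m\}. \tag{A.14}
$$

This is always $O(Lm)$, and it is $o(Lm)$ when $m\to\infty$.

Because $R+H\ge0$, equations (A.8), (A.9) and (A.13) imply

$$
c(\lambda)-c_S\ge-O_P(\sqrt L)-C\{L|A\setminus S|+|V|+D_1\}.
$$

The first term does not depend on $\lambda$, and the expression in braces has mean $O(Lm)$. Sum over the grid and apply Markov's inequality. For fixed $\mu,x>0$,

$$
P\big\{c(\lambda)-c_S\le-x\sqrt{K\ell}\text{ for some }\lambda\in\Lambda\text{ with }\nu(\lambda)\le\mu\big\}\le C\mu/x+o(1). \tag{A.15}
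$$

*Step 2: expansion near the minimum.* Fix a point $\lambda_{l_n+i}$, so that $m\asymp\sqrt\kappa\to\infty$. Given $\epsilon$, the numbers of null scores exceeding $t\pm n^{-\gamma}$ in absolute value are binomial, w.o.p. with means $m\{1+o(1)\}$. Also $E\sum_j(z_j^2-t^2)_+\le Cm$. Lemma 2 therefore gives

$$
\frac{|A\setminus S|}m\to1,\qquad\frac{\sum_{j\in A}z_j^2}{t^2m}\to1,\qquad\frac{n\|\delta\|^2}{t^2m}\to1 \tag{A.16}
$$

in probability.

Given $\epsilon$, the variable $Q_j$ is a weighted sum of independent $\chi_1^2$ variables. W.o.p. the weights have sum $O(1)$ and maximum $O((v+L)/n)=O(1/L)$. Hence $\max_jQ_j\le C$ w.o.p., and in particular $z_{jk}=z_j+O(1)$. Together with Lemma 2(iii) and $E|A\triangle A_k|=o(m)$, this shows that $R=t^2m\{1+o_P(1)\}$. Lemma 5 gives $H=o_P(Lm)$. Substituting (A.13), (A.14) and (A.16) into (A.8), we find

$$
\frac{c(\lambda)-c_S}{t\sqrt K}=\frac{2V}{t\sqrt K}-\nu(\lambda)+o_P(1). \tag{A.17}
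$$

*Step 3: the shape of a spike.* Put $U_j=\sqrt K(|\xi_j|-t)$, and fix $B\ge2$. If $|U_j|>B$ and $j\in A\triangle A_k$, then $|w_{jk}|\ge B/(2\sqrt K)$. Lemma 4 with $i=2$ gives

$$
E\sum_{|U_j|>B}\frac{|V_j|}{t\sqrt K}\le C/B+o(1). \tag{A.18}
$$

For $|U_j|\le B$, put $W_{jk}=\sqrt K\operatorname{sign}(\xi_j)w_{jk}$. By (A.2), (A.4) and the bound $K^{-1}\sum_k|W_{jk}|\le\sqrt{Q_j}\le C$, w.o.p.

$$
\frac{V_j}{t\sqrt K}=\frac1K\sum_k\big(1_{\{U_j>0\}}-1_{\{W_{jk}<U_j+O(n^{-\gamma})\}}\big)W_{jk}+O(1/t). \tag{A.19}
$$

We evaluate this average given $U_j=u$. Write $r=r^{(j)}$, and compute $\xi^\circ$ and $w_k^\circ$ from an independent copy of $x_j$. Given $\epsilon$, the other columns and $\xi_j$, the vector $(w_{jk})_k$ has the distribution of

$$
\Big(w_k^\circ+(\xi_j-\xi^\circ)\frac{r^\top\epsilon_k}{\|r\|^2}\Big)_k.
$$

Unconditionally, the variables $\sqrt Kw_k^\circ$ are independent copies of the symmetric variable $W_v$. By the Cauchy–Schwarz inequality, $\sum_k|r^\top\epsilon_k|/\|r\|^2\le2$ w.o.p. The shifts in the $W_{jk}$ thus have average absolute value $O_P(t/\sqrt K)=o_P(1)$.

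The law of $W_{v_*}$ has no atoms. The summands in (A.19) can therefore be enclosed between two Lipschitz functions of $W_{jk}$ whose expectations under that law are arbitrarily close. The shifts do not affect the limits of Lipschitz averages. By the law of large numbers, the average converges in probability to

$$
E\big[(1_{\{u>0\}}-1_{\{W_{v_*}<u\}})W_{v_*}\big]=g_{v_*}(u).
$$

Given $\epsilon$ and the other columns, the density of $U_j$ on $[-B,B]$ is w.o.p. $\{1+o(1)\}\nu(\lambda)/p$. Integrating over $u$ shows that the expected number of columns with $|U_j|\le B$ for which (A.19) differs from $g_{v_*}(U_j)$ by any fixed amount tends to zero. The expected total number of columns with $|U_j|\le B$ is bounded. Hence

$$
\sum_{|U_j|\le B}\frac{V_j}{t\sqrt K}=\sum_{|U_j|\le B}g_{v_*}(U_j)+o_P(1). \tag{A.20}
$$

*Step 4: Poisson convergence.* Consider finitely many of the points $\lambda_{l_n+i}$. Their thresholds differ by amounts of order $1/t$, which is much larger than $K^{-1/2}+n^{-\gamma}$. By Lemma 2(ii), w.o.p. no column has bounded $U_j$ at two of these points.

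Take a set $\mathcal J$ of a fixed number $h$ of null columns. Assign to each $j\in\mathcal J$ one of the grid points, denoted $\lambda^j$, and a bounded interval $\mathcal I_j$. We claim that

$$
P\{U_j(\lambda^j)\in\mathcal I_j\text{ for all }j\in\mathcal J\}=\prod_{j\in\mathcal J}\frac{\nu(\lambda^j)|\mathcal I_j|}p+o(p^{-h}). \tag{A.21}
$$

Define $\xi_j^*$ and $U_j^*$ at $\lambda^j$ using the residual $r^{(\mathcal J)}$ obtained by omitting all columns in $\mathcal J$. Given $\epsilon$ and the remaining columns, the $U_j^*$ are independent. W.o.p. their densities on bounded sets are $\{1+o(1)\}\nu(\lambda^j)/p$. Thus (A.21) holds for the starred variables.

To compare the two versions, put $b=\hat\beta^{(j)}-\hat\beta^{(\mathcal J)}$ at $\lambda=\lambda^j$, where superscripts indicate the omitted columns. This vector does not involve $x_j$, and $\xi_j^*-\xi_j=x_j^\top Xb/\sqrt n$. Comparing objective values and using the optimality conditions for $\hat\beta^{(\mathcal J)}$ gives

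$$
\tfrac12\|Xb\|^2\le\sum_{i\in\mathcal J\setminus\{j\}}\big(|x_i^\top r^{(\mathcal J)}|-\lambda\big)_+|b_i|.
$$

Suppose that all the unstarred variables, or all the starred variables, lie in a fixed bounded set. Lemma 2 then shows w.o.p. that each positive part is at most $C\sqrt n/t$. By (A.1), $\|Xb\|+\sqrt n\|b\|\le C/t$. Since $b$ has $O(n^{4/5})$ nonzero entries, we obtain

$$
\|Xb\|\le C/t,\qquad|(r^{(\mathcal J)})^\top Xb|\le2\lambda\|b\|_1\le Cn^{2/5}. \tag{A.22}
$$

The event (A.22) does not involve $x_j$. On it, w.o.p. $|U_j-U_j^*|\le C\sqrt{KL/n}/t\le C$. Apart from a negligible event, therefore, the event in (A.21) confines the starred variables to a fixed box. The probability of that box is $O(p^{-h})$.

Now condition on $\epsilon$, all columns except $j$, and $\xi_j^*$. This determines all the starred variables and the event (A.22). On that event and within the box, $\sqrt K(\xi_j^*-\xi_j)$ is Gaussian with mean $O(t\sqrt Kn^{-3/5})=o(1)$ and standard deviation $O(1/t)$. The probability of lying in the box while some $|U_j-U_j^*|$ exceeds a fixed positive number is thus $o(p^{-h})$. This proves (A.21).

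Summing (A.21) over distinct columns shows that all joint factorial moments of interval counts converge to those of independent Poisson processes with rates $\nu_0\rho^i$. These moments determine the limit, so the point processes converge jointly. Combine this fact with (A.17), (A.18) and (A.20), and let $B\to\infty$. Since $g_{v_*}$ is continuous and integrable, (3) follows.

*Step 5: the minimizer.* The variable $Y(\nu,v_*)$ has mean $\nu$ and variance $4\nu\int g_{v_*}^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $Y_i\to\infty$ almost surely as $i\to\infty$. In the other direction, $Y_i\ge-\nu_0\rho^i$, and this bound tends to zero as $i\to-\infty$. For every $B$, Markov's inequality gives

$$
P\{Y(\nu,v_*)>-\nu/2\}\le2B\nu+4\int_{|u|>B}g_{v_*}(u)\,du.
$$

The left side therefore tends to zero as $\nu\to0$. It follows that $\inf_iY_i$ is almost surely negative and attained.

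Each $Y_i$ has a continuous distribution. Indeed, given all Poisson points except the one nearest zero, that point's distance from zero is uniform on an interval, and $g_{v_*}$ is strictly decreasing in this distance. By independence, the minimizer is unique.

Inequalities (A.10) and (A.15), together with (A.3) and (3), confine $\hat\lambda$ to a fixed window of indices around $l_n$ with probability arbitrarily close to one. Within that window, (3) implies convergence in distribution of the minimizing index. Finally, apply (A.16) at the finitely many points of the window, where $m\sim\nu\sqrt{K/\ell}$ and $t^2\sim\ell$. This proves (4).

Every subsequence with $\kappa\to\infty$ has a further subsequence to which (4) applies, and the limit lies in $(0,\infty)$ almost surely. Proposition 1(c) follows. The final equivalence in Proposition 1 follows from its three parts by passing to subsequences. $\square$
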